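# Polynomial Independent Component Analysis over Finite Fields: Thresholds and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Component Analysis (ICA) over a finite field looks for an invertible transformation of a $d$-dimensional random vector whose outputs have the least total correlation. Painsky, Rosset and Feder found that linear transformations, unlike unrestricted ones, are ineffective on the average, and attributed this to their small number of parameters. In this work we determine how far this limitation extends, by studying transformations whose components are polynomials of degree at most $r$. Over GF(2) the threshold is $r=d/2$, up to $O(\sqrt{d\log d})$. Below it, the best invertible transformation gains $o(1)$ bits on the average, under a uniform prior. Above it, every source can be decomposed to within $o(1)$ bits of the unrestricted optimum. Over a fixed prime field GF($q$) the threshold is $(q-1)d/2$. We then turn to worst-case binary sources. For $r=\rho d$ with $0<\rho\le 1/2$, the worst-case total correlation is $d\log_2(1+4^{-h(\rho)})+o(d)$, where $h$ is the binary entropy. This holds if the probabilities are assigned to the words at random, or if the transformation may lose two bits of information. With neither assumption, we determine the worst case up to $O(r+\log d)$. Finally, we show that the worst case for linear binary ICA is $d-2\log_2 d+O(\log\log d)$.

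## I. Introduction

Independent Component Analysis represents a random vector by components that are nearly independent. Over a finite alphabet, this is Barlow's problem of finding a factorial code [2]. The total correlation that remains in such a code is the number of bits wasted when its components are compressed separately.

Two classes of transformations have been studied. Linear transformations are compact and easy to apply. Unrestricted permutations decompose a source much better, but their description is exponentially long. Painsky, Rosset and Feder [1] compared the two. They concluded that linear transformations are of no use for an average source, since $d^2$ parameters cannot adapt to $2^d$ probabilities.

This explanation raises a question: how non-linear must a useful transformation be? Every map over a finite field is a polynomial, so the algebraic degree interpolates between the two classes. A count of parameters gives lower bounds on the degree. It does not show that these bounds are attained, since a polynomial map that fits the source is seldom invertible.

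In this work we answer the question. Our contributions are the following:

- An extension of the average-case lower bound of [1], under its uniform prior, from degree one to every degree up to $d/2-\sqrt{2d\ln d}$.
- A construction which shows that the bound extends essentially no further. Under any source, every permutation of the binary words agrees with probability $1-o(1)$ with a *permutation* of degree at most $\lceil d/2+\sqrt{2d\ln d}\rceil$.
- The corresponding threshold over every fixed prime field.
- An asymptotically exact trade-off between the degree and the worst-case total correlation of binary sources. It holds for a random representation, and for an arbitrary one if two bits may be lost.
- A bound for arbitrary representations and strictly invertible binary maps, which matches this trade-off up to $O(r+\log d)$.
- The worst case of linear binary ICA, up to $O(\log\log d)$ bits.

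Our results concern the existence of transformations. The constructions use the full distribution of the source, and we do not claim that they are efficient.

## II. Previous Work

Barlow et al. [2] proposed to minimize the sum of marginal entropies over invertible codes. Atick and Redlich [7] studied redundancy reduction subject to a constraint on the information loss. Painsky et al. approximated the optimal permutation in [3], and analyzed the simpler *order permutation* in [4]. Under a uniform prior on the source distribution, its expected total correlation is below $0.0162+O(2^{-d})$ bits for $d\ge10$. They also showed that one heavy word on a flat background forces a total correlation of about $0.317d$. Our worst-case sources modify this example.

In a second line of work, Yeredor [5] and Gutch et al. [6] separated linear mixtures of independent sources. The work [1] treats linear transformations of arbitrary sources. Its Theorem 3 states that the optimal expected sum of marginal entropies is $d-o(d)$. For the worst case it gives only the order $\Theta(d)$. We are not aware of earlier bounds for the intermediate degrees.

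Our tools come mostly from the theory of Reed–Muller codes. Interpolation on a Hamming ball is the classical way to approximate a Boolean function by a polynomial of degree slightly above $d/2$, but it does not preserve invertibility. We use bounds on the degree-$r$ closure of a set, due to Nie and Wang [8] and to [9]–[11]. We also use Edmonds' base packing theorem [12] and the parity argument behind Sutner's all-ones theorem [13]. The linear case adapts the moment method of Sidelnikov [15] and the known size bounds for small-bias sets [14] to the Shannon entropy.

## III. Polynomial Binary Independent Component Analysis

We start with the binary field $\mathbb F=\mathrm{GF}(2)$. Logarithms are to base 2, and $h$ is the binary entropy function. Throughout, $d\ge2$, $1\le r\le d$ and $m=2^d$. Implied constants do not depend on $r$ or on the source.

### A. Problem Formulation

Let $X\sim p$ take values in $\mathbb F^d$, and let $Y=g(X)$ for some $g:\mathbb F^d\to\mathbb F^d$. The total correlation of $Y$ is

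$$C(Y)=\sum_{j=1}^d H(Y_j)-H(Y).$$

The degree of $g$ is the largest degree of its components, written as multilinear polynomials. Let $\mathcal G_r$ be the set of invertible maps of degree at most $r$, and define

$$C_r(p)=\min_{g\in\mathcal G_r}C(g(X)).$$

Then $C_1$ is the linear optimum, since constant terms do not affect entropies, and $C_d$ is the unrestricted optimum.

Write $K(n,r)=\sum_{i\le r}\binom ni$. Each component of $g$ has $K$ free parameters, and we denote their exponent by $\alpha$:

$$K=K(d,r),\qquad \alpha=\frac{\log K}{d}.$$

### B. Lower Bound on Polynomial Binary ICA

Let $\mathbb E_p$ denote the average over the uniform prior on the probability simplex. It is shown in [4] that $\mathbb E_pH(X)=(\Psi(m+1)-\Psi(2))\log e$, where $\Psi$ is the digamma function. Therefore

$$\mathbb E_pH(X)=d-(1-\gamma)\log e+O(1/m),\tag{1}$$

where $\gamma$ is Euler's constant and $(1-\gamma)\log e\approx0.61$. This means that less than one bit is at stake, so a bound of the form $d-o(d)$ cannot separate one class from another. We need a finer statement.

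**Theorem 1.** *Under the uniform prior,*

$$\mathbb E_p\min_{g\in\mathcal G_r}\sum_{j=1}^dH(Y_j)\ \ge\ d-\frac{3dK}{m}.$$

The proofs of all theorems are in the Appendix. For $r=1$, Theorem 1 replaces the $o(d)$ term of [1, Theorem 3] by $O(d^22^{-d})$. Its proof does not rely on that of [1].

### C. A Construction of Half the Degree

Theorem 1 loses its force as $r$ approaches $d/2$. We now show that this is unavoidable.

**Theorem 2.** *Let $r<d$. For every source $X$ and every permutation $g$ of $\mathbb F^d$, there exists $\tilde g\in\mathcal G_r$ such that*

$$P\big(\tilde g(X)\ne g(X)\big)\le 4d^2\,\frac{m-K}{m}.$$

The construction reserves a few pairs of unlikely words, and maps each pair to two words that differ in a single bit. Exchanging the two images preserves invertibility, and it changes the Reed–Muller syndrome of only one component. We choose the pairs so that these exchanges can cancel any syndrome.

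**Corollary 1.** *Let $\tau=\sqrt{2d\ln d}$.*

1. *If $r\le d/2-\tau$, then $\mathbb E_pC_r(p)=(1-\gamma)\log e+O(d^{-3})$. The identity map attains the same value.*
2. *If $r\ge d/2+\tau$, then $C_r(p)\le C_d(p)+O(d^{-1}\log d)$ for every $p$. In particular, $\mathbb E_pC_r(p)<0.0162+O(d^{-1}\log d)$.*

*Proof.* In the first case, Hoeffding's inequality [16] gives $K/m\le d^{-4}$. The claim follows from Theorem 1, (1) and $\sum_jH(X_j)\le d$.

In the second case, $(m-K)/m\le d^{-4}$. Apply Theorem 2 to an optimal permutation. By Fano's inequality, each marginal entropy changes by at most $h(4/d^2)$. The numerical bound is that of the order permutation [4]. $\square$

In other words, maps of degree $0.49d$ are asymptotically useless for an average source, although they have exponentially many parameters. Maps of degree $0.51d$ are asymptotically optimal for every source.

## IV. Polynomial ICA over Finite Fields

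The threshold persists over larger prime fields. Here, polynomials have degree below $q$ in each variable, so the largest total degree is $(q-1)d$.

**Theorem 3.** *Fix a prime $q$ and let $\tau_q=(q-1)\sqrt{2d\ln d}$. Consider invertible maps of $\mathrm{GF}(q)^d$ of degree at most $r$.*

1. *If $r\le(q-1)d/2-\tau_q$, the least sum of marginal entropies has mean at least $d\log q-O(d^{-3})$ under the uniform prior.*
2. *If $r\ge(q-1)d/2+\tau_q$, then for every source this sum is within $O(d^{-1}\log d)$ of the unrestricted optimum.*

*The implied constants depend only on $q$.*

## V. On the Worst-Case Flexibility of Polynomial Transformations

We return to the binary field. In the worst case, the total correlation falls gradually with the degree. It is governed by the function

$$\psi(a)=\log(1+4^{-a})=\max_{0\le t\le1}\,[h(t)-2at].$$

### A. Random Representations

In the Zipf and Beta-Binomial experiments of [1], the probabilities are fixed and their binary representation is drawn at random. Let $\sigma p$ denote $p$ with its probabilities reassigned by a uniformly random permutation $\sigma$ of the words. The transformation may depend on $\sigma$.

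**Theorem 4.** *For every degree $r$,*

$$d\psi(\alpha)-2\log d-7\ \le\ \max_p\,\mathbb E_\sigma C_r(\sigma p)\ \le\ d\psi(\alpha)+\log d+5 .$$

The hard source has one heavy word, and spreads the remaining mass over slightly more than $K$ random words. No polynomial with $K$ coefficients can distinguish these words from uniform ones.

### B. Arbitrary Representations

An arbitrary representation may have algebraic dependencies that prevent interpolation. We first show that they are harmless if a small information loss is allowed. Let $C_r^\Delta(p)$ be the least $C(Y)$ over all maps $g:\mathbb F^d\to\mathbb F^d$ of degree at most $r$ that satisfy $H(X|Y)\le\Delta$.

**Theorem 5.** *For every degree $r$ and every $2\le\Delta\le d$,*

$$\max_pC_r^\Delta(p)=d\psi(\alpha)+O(d^{2/3}\Delta^{1/3}).$$

Thus a loss of two bits suffices to attain $d\psi(\alpha)+o(d)$, and a loss of $o(d)$ bits does not change the leading term. For strictly invertible maps we have the following.

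**Theorem 6.** *Let $\alpha_n=\frac1d\log K(n,r)$. For every source $p$,*

$$C_r(p)\le\sum_{n=1}^d\psi(\alpha_n)+\log d+4\le d\psi(\alpha)+2r+\log d+4 .$$

*Consequently, for $r\le d/2$,*

$$\max_pC_r(p)=d-r\log\frac dr+O(r+\log d).$$

The proof replaces interpolation by a separation lemma that holds for arbitrary sets of words (Lemma 3).

### C. Linear Transformations

For $r=1$ we can also determine the logarithmic term.

**Theorem 7.** *For $d\ge4$,*

$$d-2\log d-4\ \le\ \max_pC_1(p)\ \le\ d-2\log d+\log\log d+O(1).$$

The hard source is uniform on $d^2$ words, so an unrestricted permutation leaves less than one bit of total correlation. The $\log\log d$ term corresponds to the logarithmic gap between the bounds of [14] on the size of small-bias sets.

### D. Illustrations

For $r=\rho d$ with $\rho\le1/2$ we have $\alpha\to h(\rho)$. The table evaluates the limiting worst-case total correlation per component in Theorem 4, and in Theorem 5 with $\Delta=o(d)$.

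| $\rho$ | 0 | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|---|
| $\psi(h(\rho))$ | 1 | 0.742 | 0.606 | 0.452 | 0.373 | 0.334 | 0.322 |

The last value, $\log(5/4)$, is also the unrestricted one, by Theorem 4 with $r=d$. By Corollary 1, invertible maps attain it for arbitrary representations whenever $\rho>1/2$.

## VI. Conclusion

In this work we measure the flexibility of finite field ICA by the degree of the transformation. The average-case limitation found in [1] holds up to half of the maximal degree, and it disappears just above that point. In the worst case, the number of parameters determines the total correlation through the function $\psi$, for random representations and for nearly invertible maps.

One case remains open. For strictly invertible maps, arbitrary representations and $r=\rho d$ with $0<\rho\le1/2$, we do not determine the exact constant. It lies between $\psi(h(\rho))$ and the value given by Theorem 6. It would also be interesting to describe the transition inside the window of Corollary 1.

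## Appendix

### A. Preliminaries

For $x\in\mathbb F^n$, let $\phi_r(x)\in\mathbb F^{K(n,r)}$ list the values at $x$ of the monomials of degree at most $r$. Let $\mathrm{rk}_r(A)$ be the rank of $\phi_r(A)$. An *information set* is a set of $K(n,r)$ words on which $\phi_r$ forms a basis.

The closure $\mathrm{cl}_r(A)$ is the common zero set of the polynomials of degree at most $r$ that vanish on $A$. It satisfies $\mathrm{rk}_r(\mathrm{cl}_r(A))=\mathrm{rk}_r(A)\le|A|$.

**Lemma 1.** *Let $A\subseteq\mathbb F^n$ and $0\le j\le n$.*

(a) *$\mathrm{rk}_r(A)\ge K(n,r)|A|/2^n$. Hence $|\mathrm{cl}_r(A)|\le2^n|A|/K(n,r)$.*

(b) *If $|A|<K(j,r)$, then $|\mathrm{cl}_r(A)|<2^j$.*

(c) *$K(j,r)\ge K(n,r)^{j/n}$.*

*Proof.* Part (a) is from [8]. Every translate of an information set is an information set, and a random translate meets $A$ in $K(n,r)|A|/2^n$ words on the average. Part (b) is [11, Corollary 1.7]; see also [9], [10]. Part (c) is Han's inequality [17] for the uniform distribution on a Hamming ball of radius $r$. $\square$

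Given a random word $Z$, order the words by decreasing probability, and let $R(z)\in\{1,2,\dots\}$ be the position of $z$. Put $t_a=1/(1+4^a)$.

**Lemma 2.**

(a) *$h(t)\le\psi(a)+2at$, with equality at $t=t_a$. For $a\ge0$, $-1\le\psi'(a)<0$.*

(b) *For $0\le a\le1$, $h(t)\ge h(t_a)-5|t-t_a|$.*

(c) *$2t^2/\ln2\le1-h(\frac12+t)\le4t^2$.*

(d) *$\mathbb E\log R(Z)\le H(Z)$.*

*Proof.* Part (a) follows by differentiation. For (b), note that $t_a\in[1/5,1/2]$, and that $h$ lies above its chords from $t_a$ to the two endpoints. Part (c) is standard. Part (d) holds because $P(Z=z)\le1/R(z)$. $\square$

### B. Proof of Theorem 1

Every component of a permutation is balanced, that is, it equals 1 on exactly $m/2$ words. For a fixed balanced $f$, the probability $\pi_f=P(f(X)=1)$ has the distribution $\mathrm{Beta}(m/2,m/2)$ under the prior. This is the law of the $(m/2)$-th smallest of $m-1$ independent uniform variables on $[0,1]$. Apply Hoeffding's inequality to the number of these variables below $\frac12+t$. It gives

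$$P(\pi_f>\tfrac12+t)\le e^{-2(m-1)t^2}.$$

Let $T$ be the maximum of $|\pi_f-\frac12|$ over the balanced polynomials of degree at most $r$. This family has at most $2^K$ members and is closed under adding 1. Therefore $P(T^2>s)\le\min\{1,2^Ke^{-2(m-1)s}\}$, and integration gives

$$\mathbb E_pT^2\le\frac{K\ln2+1}{2(m-1)}.$$

By Lemma 2(c), every $g\in\mathcal G_r$ satisfies $\sum_jH(Y_j)\ge d-4dT^2$. Since $K\ge3$ and $m\ge4$, we have $4\,\mathbb E_pT^2\le3K/m$. $\square$

### C. Proof of Theorem 2

Let $L=m-K=K(d,d-r-1)$ and $\phi=\phi_{d-r-1}$. We may assume that $4d^2L<m$, since otherwise the identity map suffices.

By the duality of Reed–Muller codes [18], a function $f$ has degree at most $r$ if and only if its syndrome $\sum_xf(x)\phi(x)\in\mathbb F^L$ is zero. Let $V\subset\mathbb F^L$ be the hyperplane on which the coordinate of the constant monomial vanishes.

*Step 1: unlikely information sets.* Edmonds' theorem [12] states that a matroid on $E$ has $N$ disjoint bases if and only if

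$$|E\setminus A|\ge N(\mathrm{rk}\,E-\mathrm{rk}\,A)\quad\text{for all }A\subseteq E.$$

For the vectors $\phi(x)$, Lemma 1(a) gives this condition with $N=\lfloor m/L\rfloor\ge m/(2L)>d^2$. Keep the $d^2$ least likely of these disjoint information sets. Their total probability is at most $d^2/N\le2d^2L/m$. Allot $d$ of them to each component $j$.

*Step 2: input pairs.* From the sets allotted to $j$ we select $L-1$ disjoint pairs $\{x,x'\}$, whose vectors $\phi(x)+\phi(x')$ form a basis of $V$.

Suppose that the pairs selected so far span a subspace $\Lambda\subseteq V$ of codimension $n\ge2$ in $\mathbb F^L$. An unused information set contains $n$ words that form a basis modulo $\Lambda$. Arrange them in $\lfloor n/2\rfloor$ pairs. The new vectors are independent modulo $\Lambda$, so the codimension drops to $\lceil n/2\rceil$. After $\lceil\log L\rceil\le d$ rounds we have $\Lambda=V$.

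Let $D$ be the union of the selected pairs, over all $j$.

*Step 3: output pairs.* For each $j$ choose $L-1$ pairs of the form $\{y,y+e_j\}$, with all pairs disjoint. This can be done greedily: each direction offers $m/2$ disjoint pairs, and fewer than $2dL<m/2$ words are ever used.

Translate all these pairs by a common vector, and let $D'$ be their union. A random translation gives $g(X)\in D'$ with probability at most $2dL/m$ on the average. Fix a translation that does as well.

*Step 4: correction.* Define a permutation $g_0$ as follows.

- It maps the input pairs of each component $j$ onto the output pairs of that component.
- It equals $g$ outside $D\cup g^{-1}(D')$.
- It maps $g^{-1}(D')\setminus D$ bijectively onto $g(D)\setminus D'$. These two sets have equal size.

The $j$th component of $g_0$ has even weight $m/2$, so its syndrome lies in $V$. Exchanging the images of an input pair $\{x,x'\}$ of component $j$ adds $\phi(x)+\phi(x')$ to this syndrome, and leaves all other components unchanged. By Step 2, some set of exchanges cancels the syndrome.

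Doing this for every $j$ yields $\tilde g\in\mathcal G_r$. It differs from $g$ only on $D\cup g^{-1}(D')$, whose probability is at most $4d^2L/m$. $\square$

### D. Proof of Theorem 3

Let $m=q^d$, and let $K$ count the monomials of degree at most $r$. Hoeffding's inequality gives $K/m\le d^{-4}$ in the first case and $(m-K)/m\le d^{-4}$ in the second.

For the first part, let $f$ be a component of a permutation. For each $a$, $P(f(X)=a)$ is distributed as the $(m/q)$-th smallest of $m-1$ uniform variables. It deviates from $1/q$ by more than $t$ with probability at most $2e^{-2(m-1)t^2}$. As in Appendix B, the largest deviation $T$ over all $f$ and $a$ satisfies $\mathbb E_pT^2=O(K/m)$. Bounding relative entropy by the $\chi^2$ divergence gives $\log q-H(Y_j)\le q^2T^2\log e$, which proves the claim.

For the second part we may take $d$ large and $r<(q-1)d$. We follow Appendix C, with $\phi$ listing the $L=m-K$ monomials of degree at most $(q-1)d-r-1$. The syndrome criterion still holds [18], as does the averaging proof of Lemma 1(a). We replace the input pairs by $q$-tuples, with the vectors $\sum_i\phi(x_i)\in V$. Suppose the current span $\Lambda$ has codimension $n\ge2$.

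- If $n\ge q$, one unused information set supplies $\lfloor n/q\rfloor$ tuples that are independent modulo $\Lambda$.
- If $n<q$, take one word from each of $q-1$ unused sets. A further set contains two words that differ modulo $\Lambda$, so one of them completes a tuple whose vector is outside $\Lambda$.

Hence $O(d)$ information sets per component suffice to span $V$.

Replace the output pairs by disjoint lines $y+\mathrm{GF}(q)e_j$, chosen greedily and then translated. The syndrome of each component of $g_0$ lies in $V$, because its values sum to $q^{d-1}\sum_aa=0$. Adding $ce_j$ to all the images of a tuple preserves invertibility, and adds $c\sum_i\phi(x_i)$ to the $j$th syndrome. All syndromes can therefore be cancelled. The modified words have probability $O(d^2L/m)=O(d^{-2})$, and Fano's inequality completes the proof. $\square$

### E. Proof of Theorem 4

Let $x_1,\dots,x_m$ be a uniformly random ordering of the words, where $x_i$ receives the $i$th largest probability.

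*Lower bound.* Let $n=\min\{m,Kd^2\}$, $A=\{x_1,\dots,x_n\}$ and $\lambda=2t_\alpha$. Let $X$ be uniform on $A$ with probability $\lambda$, and equal to $x_1$ otherwise. Then

$$H(X)\le1+2t_\alpha\alpha d+2\log d.\tag{2}$$

Call $A$ *typical* if, for every polynomial of degree at most $r$, its fraction of ones on $A$ is within $1/d$ of its fraction of ones on $\mathbb F^d$. This is automatic if $n=m$. Otherwise, Hoeffding's inequality for sampling without replacement [16] shows that it fails with probability at most $2^{K+1}e^{-2K}\le2^{-d}$.

If $A$ is typical and $g\in\mathcal G_r$, then $P(Y_j\ne g_j(x_1))$ is within $1/d$ of $t_\alpha$. Lemma 2(a,b) and (2) give

$$C(Y)\ge dh(t_\alpha)-5-H(X)\ge d\psi(\alpha)-2\log d-6.$$

Since $C_r\ge0$, atypical sets reduce this bound by at most $d2^{-d}\le1$ in expectation.

*Upper bound.* We take $Y_j=X_j+f_j(X_1,\dots,X_{j-1})$ with $\deg f_j\le r$. Every such map is invertible.

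Fix $j$ and let $n_j=\lfloor K(j-1,r)/d\rfloor\le m/(2d)$. Let $u_i$ be the prefix of $x_i$ of length $j-1$. Call an index $i\le n_j$ *new* if $u_i\notin\mathrm{cl}_r(\{u_1,\dots,u_{i-1}\})$. By Lemma 1(a), it fails to be new with probability at most

$$\frac1d\cdot\frac m{m-n_j}\le\frac2d.$$

The vectors $\phi_r(u_i)$ of the new indices are independent. We may therefore choose $f_j$, depending only on $x_1,\dots,x_{n_j}$, so that $g_j(x_i)=0$ for all new $i$.

Given these words, each later $x_i$ is uniform on the remaining ones. Since $g_j$ is balanced, $g_j(x_i)=1$ with probability at most $\frac12\cdot\frac m{m-n_j}\le\frac12+\frac1d$. Writing $\epsilon_j=P(Y_j=1)$, we obtain

$$\mathbb E_\sigma\epsilon_j\le\tfrac12P(R(X)>n_j)+\tfrac2d.$$

By Lemma 1(c), $R>n_j$ implies $R>2^{\alpha(j-1)}/d$. This holds for at most $1+(\log R+\log d)/\alpha$ values of $j$. Lemma 2(d) now gives

$$2\alpha\sum_j\mathbb E_\sigma\epsilon_j\le H(X)+\log d+5.$$

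Finally, $\sum_jH(Y_j)\le d\psi(\alpha)+2\alpha\sum_j\epsilon_j$ by Lemma 2(a). $\square$

### F. Proof of Theorem 5

*Lower bound.* Fix a typical set $A$, and let $X'$ be the source of Appendix E. Let $\eta=(\Delta/d)^{1/3}$. Let $X$ equal a uniform word $U$ with probability $\eta$, and $X'$ otherwise.

Suppose that $g$ has degree at most $r$ and $H(X|Y)\le\Delta$. Conditioning on the choice between $U$ and $X'$ gives $\eta H(U|g(U))\le\Delta$. With $b_j=P(g_j(U)\ne g_j(x_1))$, it follows that

$$\sum_jh(b_j)\ge H(g(U))\ge d-\Delta/\eta.$$

Lemma 2(c) and the Cauchy–Schwarz inequality give $\sum_j|b_j-\frac12|\le\sqrt{d\Delta/\eta}=\eta d$.

By typicality, $P(Y_j\ne g_j(x_1))$ is within $|b_j-\frac12|+1/d+\eta$ of $t_\alpha$. Hence $\sum_jH(Y_j)\ge dh(t_\alpha)-10\eta d-5$. Also, $H(Y)\le H(X)\le1+H(X')+\eta d$. By (2), $C(Y)\ge d\psi(\alpha)-O(\eta d)$.

*Upper bound.* It suffices to treat $\Delta=2$. Let $a=\frac1d\log K(d,r-1)$. Since $K\le(d+1)K(d,r-1)$, we have

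$$d\psi(a)\le d\psi(\alpha)+\log(d+1).$$

If $r=1$, then $d\psi(a)=d$ and the identity map suffices. Assume therefore that $r\ge2$.

Put $b=\lceil\log d\rceil$, and for $j=1,\dots,d$ define

$$A_j=\{x:R(x)<2^{a(j-1-b)}\},\qquad Z_j=\mathrm{cl}_{r-1}(A_j).$$

These sets increase with $j$, and they are empty for $j\le b+1$. By Lemma 1(b,c), $|Z_j|<2^{j-1-b}$.

Let $\ell(x)$ be the number of indices $j$ with $x\notin Z_j$. If $\ell(x)=i<d$, then $x\in Z_{i+1}$. Therefore

$$\sum_x2^{-\ell(x)}\le1+\sum_{i=0}^{d-1}2^{i-b}2^{-i}\le2.\tag{3}$$

Choose the components $g_j$ independently, each uniform among the polynomials of degree at most $r$ that vanish on $A_j$.

Let $x\ne x'$ and $x'\notin Z_j$. Some polynomial of degree at most $r-1$ vanishes on $A_j$ and equals 1 at $x'$. Multiplying it by a suitable affine function, we may also make it vanish at $x$. Hence $g_j(x)=g_j(x')$ with probability exactly $1/2$.

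It follows that $g(x)=g(x')$ with probability at most $2^{-\ell(x')}$. By (3), the preimage of $g(x)$ has expected size at most 3. Jensen's inequality gives $\mathbb E_gH(X|Y)\le\log3$. By Markov's inequality, $H(X|Y)>2$ with probability less than $0.8$.

Now let $\epsilon_j=P(Y_j=1)$, so that $\mathbb E_g\epsilon_j\le\frac12P(X\notin A_j)$. A word $x$ lies outside $A_j$ for at most $1+b+(\log R(x))/a$ indices $j$. Thus

$$2a\sum_j\mathbb E_g\epsilon_j\le H(X)+1+b.$$

The variables $\epsilon_j\in[0,1]$ are independent. By Chebyshev's inequality, their sum exceeds its mean by $2\sqrt d$ with probability at most $1/16$.

Some $g$ avoids both bad events. For this $g$ we have $H(Y)\ge H(X)-2$, and Lemma 2(a) gives $C(Y)\le d\psi(a)+O(\sqrt d)$. $\square$

### G. Proof of Theorem 6

We first show that one set can be separated from most translates of another.

**Lemma 3.** *Let $A,B\subseteq\mathbb F^n$ and $v\notin\mathrm{cl}_r(A+B)$. Then some polynomial of degree at most $r$ equals 0 on $A$ and 1 on $B+v$.*

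*Proof.* Take $Q$ of degree at most $r$ that vanishes on $A+B$ and has $Q(v)=1$. The matrix $N=(Q(v+b+b'))_{b,b'\in B}$ is symmetric, with ones on its diagonal.

If $Nu=0$, then $\sum_bu_b=u^{\mathsf T}Nu=0$ over $\mathbb F$. The all-ones vector is therefore orthogonal to the kernel of $N$, so it equals $Nc$ for some $c$. The polynomial $f(x)=\sum_{b\in B}c_bQ(x+b)$ has the required values. $\square$

**Lemma 4.** *Let $Z$ take values in $\mathbb F^n$, and suppose that $M=K(n,r)/(4d)>1$. There exist $v\ne0$ and a polynomial $y$ of degree at most $r$ such that $y(z+v)=y(z)+1$ for all $z$, and*

$$P(y(Z)=1)\le\frac{H(Z)}{2\log M}+\frac1d.$$

*Proof.* Draw $\theta$ uniformly from $[0,\frac12]$, and independently draw $v$ uniformly from the nonzero words. Let

$$A=\{z:R(z)\le M^{1-\theta}\},\qquad B=\{z:R(z)\le M^\theta\}.$$

Draw $f$ uniformly from the affine space $\mathcal F$ of polynomials of degree at most $r$ that equal 0 on $A$ and 1 on $B+v$. If $\mathcal F$ is empty, take $f=0$.

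Choose a linear form $\ell$ with $\ell(v)=1$, and an independent uniform bit $c$. Define

$$y(z)=f\big(z+(\ell(z)+c)v\big)+\ell(z)+c.$$

This polynomial has degree at most $r$ and satisfies $y(z+v)=y(z)+1$. For a fixed $z$, its value is $f(z)$ or $1+f(z+v)$, each with probability $1/2$.

Fix $z$ and $\theta$. The set $S=(A\cup\{z\})+(B\cup\{z\})$ contains 0 and has at most $4M$ elements. By Lemma 1(a), $v\in\mathrm{cl}_r(S)$ with probability at most $1/d$.

Suppose that $v\notin\mathrm{cl}_r(S)$. By Lemma 3, some member of $\mathcal F$ equals 0 at $z$ and 1 at $z+v$. Evaluation at a point is either constant or balanced on an affine space. Therefore

$$P(f(z)=1)\le\tfrac12\mathbf 1\{z\notin A\},\qquad P(f(z+v)=0)\le\tfrac12\mathbf 1\{z\notin B\}.$$

Put $s=\log R(z)/\log M$. Averaging over $\theta$ gives

$$P(y(z)=1)\le\tfrac14\big[P(1-\theta<s)+P(\theta<s)\big]+\tfrac1d=\tfrac12\min\{s,1\}+\tfrac1d.$$

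Now average over $Z$, apply Lemma 2(d), and fix a choice of $\theta,v,f,c$ that does as well as the average. $\square$

To prove the theorem, start with $Z^{(d)}=X$, and proceed through $n=d,d-1,\dots,1$. Put $M_n=K(n,r)/(4d)$.

If $M_n>1$, apply Lemma 4 to $Z^{(n)}$. Otherwise, take any $v\ne0$ and a linear $y$ with $y(v)=1$. Let $\pi:\mathbb F^n\to\mathbb F^{n-1}$ be linear with kernel $\{0,v\}$, and set

$$Y_n=y(Z^{(n)}),\qquad Z^{(n-1)}=\pi(Z^{(n)}).$$

Each map $z\mapsto(\pi(z),y(z))$ is a bijection, and each $Z^{(n)}$ is a linear function of $X$. Hence the map $X\mapsto Y$ belongs to $\mathcal G_r$, and $H(Z^{(n)})\le H(X)$.

Let $a_n=\frac1d\max\{0,\log M_n\}$. Lemmas 2(a) and 4 give

$$H(Y_n)\le\psi(a_n)+\frac{H(X)+2}{d}.$$

This also holds when $a_n=0$, since $\psi(0)=1$. We have $a_n\ge\alpha_n-\log(4d)/d$, so summing over $n$ proves the first inequality.

For the second inequality, write $K(n,r)/K(n+1,r)=1-u$. Here $u$ is the fraction of words with last bit 1, among those of length $n+1$ and weight at most $r$. Thus $u\le\min\{\frac12,\frac r{n+1}\}$, and

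$$d(\alpha_{n+1}-\alpha_n)=-\log(1-u)\le2u\le\frac{2r}{n+1}.$$

By Lemma 2(a),

$$\sum_{n=1}^d\big(\psi(\alpha_n)-\psi(\alpha)\big)\le\sum_{n=1}^{d-1}n(\alpha_{n+1}-\alpha_n)\le2r.$$

Finally, $\psi(\alpha)=1-\alpha+O(\alpha^2)$ and $r\log(d/r)\le\alpha d\le r\log(ed/r)$. In particular, $\alpha^2d=O(r)$. Together with the lower bound of Theorem 4, this proves the last claim. $\square$

### H. Proof of Theorem 7

*Lower bound.* Let $X$ be uniform on $d^2$ distinct random words. For each nonzero linear form, its fraction of ones on these words is within $d^{-1/2}$ of $1/2$, except with probability $2e^{-2d}$. Since $2^{d+1}e^{-2d}<1$, some choice works for all forms. Lemma 2(c) then gives $\sum_jH(Y_j)\ge d-4$ for every invertible linear map, while $H(X)=2\log d$.

*Upper bound.* We may take $d$ large. Order the outputs of an optimal linear map by increasing entropy, and let $G=d-\sum_jH(Y_j)$. Since $C_1(p)=d-G-H(X)$, we may assume that $G\le2\log d$.

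Let $Z$ consist of the last $k=\lfloor d/2\rfloor$ outputs. Each of them has entropy at least $1-2G/d$. So does every nonzero linear combination of them, because it can replace one of its terms in the optimal basis.

Write $\hat\nu(u)=\sum_z\nu(z)(-1)^{u\cdot z}$, and let $\mu$ be the law of $Z$. Lemma 2(c) gives

$$|\hat\mu(u)|\le\varepsilon\quad\text{for all }u\ne0,\qquad\text{where }\varepsilon^2=\frac{3(G+1)}{d}.$$

Fix $1\le t\le d^2$. Let $\beta=P(R(Z)\le t)$, and let $\nu$ be the law of $Z$ conditioned on this event. Put $s=\lfloor k/(8\log d)\rfloor$, and define $N\ge0$ by $N^{2s}=\mathbb E_u\hat\nu(u)^{2s}$, for uniform $u\in\mathbb F^k$.

Then $N^{2s}$ is the probability that $2s$ independent draws from $\nu$ sum to zero. This happens whenever the first $s$ draws and the last $s$ draws form the same multiset. There are at most $(e(t+s)/s)^s$ such multisets, so

$$N^2\ge\frac{s}{e(t+s)}\ge d^{-4},\qquad N^{2s}\ge2^{-k/2}.$$

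Now replace one of the $2s$ draws by a draw from $\mu$. Since $\mu\ge\beta\nu$ pointwise,

$$\beta N^{2s}\le\mathbb E_u\big[\hat\mu(u)\hat\nu(u)^{2s-1}\big]\le2^{-k}+\varepsilon N^{2s-1}.$$

In the last step we separated $u=0$ and used Hölder's inequality. Put $t_0=s/(4\varepsilon^2)$, so that $1<t_0\le d^2$. For large $d$ we obtain

$$P(R(Z)\le t)\le2^{-k/2}+\varepsilon/N\le2\varepsilon+\sqrt{t/t_0}.$$

By Lemma 2(d),

$$H(Z)\ge\log t_0-\int_0^{\log t_0}P\big(R(Z)\le t_02^{-a}\big)\,da\ge\log t_0-2\varepsilon\log t_0-\frac2{\ln2}.$$

Here $\varepsilon\log t_0=o(1)$ and $t_0=\Theta\big(d^2/((G+1)\log d)\big)$. Since $H(X)\ge H(Z)$ and $G-\log(G+1)\ge-1$, we conclude that

$$G+H(X)\ge2\log d-\log\log d-O(1).\qquad\square$$
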